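# Lower Bounds for Recognizing Node-Packing Problems with Small Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the program $\max\{1\cdot x: Ax\le w,\ x\ge 0,\ x \text{ integral}\}$, where $A$ is the edge-node incidence matrix of an $n$-node graph $G$. Tipnis and Trotter characterized, by excluded subgraphs, the graphs for which this program and its relaxation differ by less than $p/2$ for every nonnegative integral $w$ and every subgraph. They asked whether the case $p=2$ can be recognized efficiently. Later work gives a polynomial algorithm for each fixed $p$, and we show how little further one can go.

When $p$ is part of the input, recognition is $\Pi_2^P$-complete, even for graphs of maximum degree three. It remains $\Pi_2^P$-hard when a certain constant relative error is allowed. Under the Exponential Time Hypothesis, recognition in general graphs cannot be done in time $2^{o(p^2)}n^{O(1)}$, and its optimal dependence on treewidth is doubly exponential. If subgraphs are omitted from the definition, the case $p=2$ is coNP-complete, even for graphs without two disjoint odd cycles.

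## 1. Introduction

Let $G=(V,E)$ be a finite simple graph with $n$ nodes, stability number $\alpha(G)$ and edge-node incidence matrix $A$. For a nonnegative integral vector $w$ indexed by $E$, put

$$\alpha_w(G)=\max\{1\cdot x: Ax\le w,\ x\ge0,\ x\text{ integral}\},\qquad \bar\alpha_w(G)=\max\{1\cdot x: Ax\le w,\ x\ge 0\}.$$

The difference of these values is a multiple of $1/2$. We take it to be zero when $G$ has an isolated node. Define the *gap* and the *hereditary gap* of $G$ by

$$\gamma(G)=\max_w\,2\big(\bar\alpha_w(G)-\alpha_w(G)\big),\qquad \eta(G)=\max\{\gamma(H): H\text{ a subgraph of }G\}.$$

Thus $A$ has the *integer round-down property* exactly when $\gamma(G)\le1$.

Tipnis and Trotter [1988] studied the class $\Omega^p$ of graphs with $\eta(G)<p$ and characterized it by excluded $\alpha$-critical subgraphs. For $p=2$ these are two disjoint odd cycles and the *even subdivisions* of $K_4$, in which each edge receives an even number of new nodes. They left open whether $\Omega^2$ can be recognized in polynomial time.

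Kawarabayashi, Li and Reed [2010] gave a polynomial test for the $K_4$ obstruction. More generally, for every fixed $p$, the finite basis theorem of Lovász [1978] reduces recognition of $\Omega^p$ to polynomially many instances of the parity disjoint paths problem, each with boundedly many terminals. Kawarabayashi, Reed and Wollan [2011] solved that problem in polynomial time.

One might hope for a characterization that is efficient uniformly in $p$, or at least for an algorithm with a modest dependence on $p$. Indeed, for $G\in\Omega^p$ one can compute $\alpha(G)$ in time $2^{O(p)}n^{O(1)}$ (Lokshtanov et al. [2014]). One might also hope to treat $\gamma$ in place of $\eta$. In this paper we give lower bounds against each of these improvements.

In Section 3 we show that deciding $G\in\Omega^p$ is $\Pi_2^P$-complete for graphs of maximum degree three, and that approximation within some constant factor is equally hard. The same construction shows that, under the Exponential Time Hypothesis (ETH), the running time must be doubly exponential in the treewidth. We give a matching algorithm. In Section 4 we show, under ETH and with no degree restriction, that time $2^{o(p^2)}n^{O(1)}$ does not suffice. All these lower bounds hold for $\gamma$ as well as $\eta$. Section 5 treats the round-down property itself.

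The closest earlier result is that of Ding, Feng and Zang [2008], who proved it coNP-complete to decide whether $yA\ge1,\ y\ge0$ is totally dual integral. This is the question whether $\gamma(G)=0$. The number $\gamma(G)/2$ is an *integer programming gap* in the sense of Hoşten and Sturmfels [2007]. Such gaps can be computed in polynomial time in fixed dimension (Eisenbrand and Shmonin [2008]).

Second-level hardness is known for deleting a *prescribed number* of nodes so as to destroy all large cliques (Rutenburg [1994]). Our problem has no such budget. Any nodes may be deleted, and the main task is to prevent unintended deletions from being profitable. We know of no earlier second-level hardness result for $\gamma$ or $\eta$.

## 2. Gaps and Defects

For $U\subseteq V$, write $\alpha(U)$ for the stability number of $G[U]$, and call

$$d(U)=|U|-2\alpha(U)$$

the *defect* of $U$. The defect of a graph is that of its node set. If deleting $k$ nodes makes $G[U]$ bipartite, then $d(U)\le k$. Call $U$ *admissible* if $G-U$ has no isolated nodes.

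We use the well-known fact that the extreme points of $\{x:Ax\le w,\ x\ge0\}$ are half-integral (see Nemhauser and Trotter [1974]). The second formula below is equivalent to Lemma 2 of Tipnis and Trotter [1988]. The first is its non-hereditary counterpart.

**Lemma 1:** If $G$ has no isolated nodes, then $\gamma(G)=\max\{d(U):U\text{ admissible}\}$. For every graph, $\eta(G)=\max\{d(U):U\subseteq V\}$.

**Proof:** Let $U$ be admissible. Put $w_e=0$ on the edges of $G-U$ and $w_e=1$ elsewhere. Every feasible $x$ vanishes outside $U$, and $\alpha_w(G)=\alpha(U)$. The vector equal to $1/2$ on $U$ and zero elsewhere is feasible. Hence $\gamma(G)\ge d(U)$.

Conversely, fix $w$ and a half-integral optimum $x^*$. Let $U$ be the set of nodes at which $x^*$ is fractional. An optimal dual solution is positive on some edge at each node, so every node meets an edge that is tight for $x^*$. Since $w$ is integral, a tight edge has both or neither of its ends in $U$. Thus $U$ is admissible. Round $x^*$ up on a largest stable set of $G[U]$ and down elsewhere. The result is feasible and has value $\bar\alpha_w(G)-d(U)/2$. This proves the first formula.

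Deleting edges cannot increase a defect, so the first formula gives $\eta(G)\le\max_U d(U)$. If $U$ attains this maximum, then $G[U]$ has no isolated nodes, since deleting one would increase the defect. Therefore $\gamma(G[U])\ge d(U)$. $\square$

In particular, the problems of deciding $\eta(G)<p$ and $\gamma(G)<p$ lie in $\Pi_2^P$. The next lemma lets us treat them together.

**Lemma 2:** Suppose that $d(U)=\eta(G)$ and that $Q\subseteq V$ contains $V\setminus U$ and all isolated nodes. Obtain $G'$ by attaching, at each node of $Q$, a pendant path with two new nodes. Then $\gamma(G')=\eta(G')=\eta(G)$.

**Proof:** Deleting an isolated node increases the defect. Deleting a node of degree one together with its neighbor leaves the defect unchanged. By these operations the new nodes can be removed from any subset of $V(G')$. Thus $\eta(G')=\eta(G)$. The set $U$ is admissible in $G'$, so Lemma 1 completes the proof. $\square$

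Our reductions start from the following two results.

**Theorem 1 (Haviv, Regev and Ta-Shma [2007]):** There are constants $B$ and $\varepsilon>0$ with the following property. For 3-CNF formulas $\Phi(x,y)$ in which each variable occurs at most $B$ times, it is $\Pi_2^P$-hard to distinguish between these cases:

(i) for every $x$, some $y$ satisfies all clauses;

(ii) for some $x$, every $y$ violates at least an $\varepsilon$-fraction of the clauses. $\square$

**Theorem 2 (Impagliazzo, Paturi and Zane [2001]):** Unless ETH fails, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $2^{o(M)}$. $\square$

In Theorem 2 we may assume that each variable occurs in at most three clauses, with clauses of length at most three. To arrange this, replace the occurrences of each variable by copies joined in a cycle of implications. The size grows by a constant factor.

## 3. Graphs of Maximum Degree Three

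A *system* consists of Boolean variables, a list of constraints (with repetitions allowed), and a set $O$ of *optional pairs* of variables. A *constraint* is a list of at least two literals. It is *violated* when all its literals have the same truth value.

For $u\subseteq O$ and an assignment $\sigma$, let $\operatorname{viol}(\sigma)$ count the violated constraints. Let $\operatorname{diff}(u,\sigma)$ count the pairs in $u$ whose variables have different values. Define the *cost*

$$c(u,\sigma)=2\operatorname{viol}(\sigma)+|u|-2\operatorname{diff}(u,\sigma).$$

The *value* of the system is $\max_u\min_\sigma c(u,\sigma)$. Its *length* is the total number of occurrences of variables. Its *pathwidth* is that of the graph in which two variables are adjacent when they share a constraint or an optional pair.

The cost does not change when all variables are complemented. This symmetry will provide two maximum stable sets that are disjoint outside a few designated nodes, and these two sets will rule out unintended deletions. The triangles and the node splitting in the next proof are standard devices in reductions to node packing.

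**Lemma 3:** From a nonempty system of length $L$ and value $z$, one can construct in polynomial time a graph $G$ of maximum degree three and a positive integer $K\le2L$ such that

$$\gamma(G)=\eta(G)=K+z.$$

If the constraints have bounded length, the variables have boundedly many occurrences, and the system has pathwidth $t$, then $G$ has pathwidth $O(t+1)$.

**Proof:** We first give every constraint length three. A constraint of length two is padded by repeating a literal. A longer constraint $(\ell_1,\dots,\ell_k)$ is replaced by $(\ell_1,\ell_2,y)$ and $(\bar y,\ell_3,\dots,\ell_k)$, where $y$ is new, and this step is repeated as needed. For the best choice of $y$, the number of violations is unchanged. Thus the value is unchanged.

Construct a graph $H$ as follows.

* For a variable with $D$ occurrences, take a copy of $K_{D,D}$ with a *true side* and a *false side*. Reserve one node on each side for each occurrence.
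* For each constraint, take two triangles, each with one node per literal. In the first triangle, join the node of a literal to its reserved node on the side that makes the literal false. In the second triangle, use the side that makes it true.
* For an optional pair $ab$, take two triangles and treat two nodes of each in the same way, using the literals $a$ and $b$. Join the third nodes of both triangles to a new *optional node* $o_{ab}$.

Let $K$ be the number of triangles, so $K\le 2L$. Let $N$ be half the number of nodes in the complete bipartite graphs. For $u\subseteq O$, obtain $H_u$ by deleting the optional nodes of the pairs outside $u$. Then $H_u$ has $2N+3K+|u|$ nodes.

An assignment $\sigma$ gives a stable set $S(\sigma)$ of $H_u$ in the following way. Take the sides selected by $\sigma$. From each triangle take a literal node not adjacent to these sides, if there is one. If a triangle of an optional pair has no such node, take its third node. Finally take $o_{ab}$ for each $ab\in u$ with $\sigma(a)\ne\sigma(b)$. The available literal nodes are the true ones in a first triangle and the false ones in a second triangle. Hence

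$$|S(\sigma)|=N+K-\operatorname{viol}(\sigma)+\operatorname{diff}(u,\sigma).$$

We claim that some $S(\sigma)$ is a largest stable set of $H_u$. Any stable set meets at most one side of each $K_{D,D}$. Each node of that side has just one neighbor outside the $K_{D,D}$. We may therefore enlarge the set to contain a whole side of each, without decreasing its size. These sides define an assignment $\sigma$.

A violated constraint now contributes at most one node, and a satisfied constraint at most two. An optional pair contributes at most three nodes. It can contribute three only when it belongs to $u$ and its variables differ, since otherwise its optional node is absent or one of its triangles has only the third node available. This proves the claim, and gives

$$d(H_u)=K+\min_\sigma c(u,\sigma). \tag{1}$$

Let $\sigma$ attain this minimum and let $\bar\sigma$ be its complement. Both $S=S(\sigma)$ and $S'=S(\bar\sigma)$ are largest stable sets of $H_u$. They use opposite sides and different literal nodes, and they never both use the third node of a triangle. Thus

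$$S\cap S'\text{ contains only optional nodes.} \tag{2}$$

Next we reduce the degrees. Replace each node $v$ of a complete bipartite graph, of degree $k$ say, by a path $v_1m_1v_2\cdots m_{k-1}v_k$. Give each $v_i$ one of the former edges at $v$. A stable set has at most $k$ nodes on this path, with equality only if it contains all the $v_i$. Hence the replacement adds $2(k-1)$ nodes and raises the stability number by $k-1$. So (1) is preserved.

Exactly one of $S,S'$ contained $v$. Give that set all the $v_i$, and give the other all the $m_i$. Both remain largest stable sets, and (2) is preserved. We continue to write $H$ and $H_u$ for the resulting graphs, which have maximum degree three.

Now let $U$ be any subset of $V(H)$, and let $u$ correspond to its optional nodes. With $S,S'$ chosen for this $u$, and $\chi$ denoting an incidence vector,

$$d(U)\le\sum_{v\in U}\big(1-\chi_S(v)-\chi_{S'}(v)\big)\le\sum_{v\in V(H_u)}\big(1-\chi_S(v)-\chi_{S'}(v)\big)=d(H_u).$$

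The second inequality holds because the added nodes are not optional, so their terms are nonnegative by (2). Lemma 1 and (1) now give $\eta(H)=K+z$.

Obtain $G$ by applying Lemma 2 with $Q$ the set of optional nodes. These nodes have degree two in $H$, so $G$ has maximum degree three.

Under the additional hypotheses, each original variable, constraint and optional pair accounts for boundedly many nodes. In a path decomposition of the system, replace each variable by its own nodes and those of all constraints and pairs containing it. This gives the required path decomposition of $G$. $\square$

We next show how the choice of $u$ can set a truth value without favoring either value. Given variables $r$ and $x$, introduce new variables $a_1,\dots,a_4$ and the optional pairs $ra_1,\dots,ra_4$. For an assignment $\sigma$, put

$$T=\{i:\sigma(a_i)\ne\sigma(r)\},\qquad \xi=\sigma(x)+\sigma(r)\pmod 2.$$

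For each of the 32 values of $(T,\xi)$, there is a constraint on these six variables that is violated precisely at that value. Include this constraint

* zero times if $|T|=1$ and $\xi=0$;
* once if $|T|=3$ and $\xi=1$;
* three times otherwise.

Call the resulting system a *switch* with *reference* $r$ and *output* $\xi$. We identify a set of its optional pairs with a subset of $\{1,2,3,4\}$.

**Lemma 4:** A switch has the following properties.

(i) For every $u$ and either value of $r$, some assignment has cost at most zero.

(ii) For each $b\in\{0,1\}$ there is a set $u_b$ for which every assignment has nonnegative cost, and every assignment with output different from $b$ has cost at least two.

**Proof:** The optional pairs contribute $|u|-2|u\cap T|=|u\triangle T|-|T|$ to the cost. In the first two cases of the construction, the total cost is therefore $|u\triangle T|-1$. In the third case it is at least $6-4=2$.

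Every $u$ differs in at most one element from a set of odd size, which proves (i). For (ii), take $u_0=\emptyset$ and $u_1=\{1,2,3,4\}$. $\square$

We can now prove our main result.

**Theorem 3:** Given a graph $G$ of maximum degree three and a positive integer $p$, it is $\Pi_2^P$-complete to decide whether $G\in\Omega^p$. Moreover, there is a constant $\delta>0$ such that, for these graphs, it is $\Pi_2^P$-hard to distinguish $\eta(G)\le p$ from $\eta(G)\ge(1+\delta)p$. Both statements also hold with $\gamma$ in place of $\eta$.

**Proof:** Let $\Phi(x,y)$ be as in Theorem 1, with $M$ clauses. Introduce one variable $r$. For each universal variable $x_i$, add a switch on $r$ and $x_i$. For each clause, add the constraint consisting of $r$ and the literals of that clause.

By symmetry we may restrict attention to assignments with $\sigma(r)=0$. The output of the $i$th switch is then $\sigma(x_i)$, and the constraint of a clause is violated exactly when the clause is false.

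Suppose that case (i) holds. Given $u$, use Lemma 4(i) to assign each switch at cost at most zero. This determines $x$. Choose $y$ to satisfy $\Phi(x,y)$. The total cost is at most zero, so the system has value at most zero.

Suppose that case (ii) holds, with witness $x^*$. In the $i$th switch use the set $u_{x_i^*}$. Consider an assignment that differs from $x^*$ on $h$ universal variables and violates $f$ clauses. Its cost is at least $2h+2f$. Resetting those $h$ variables affects at most $Bh$ clauses, so $f+Bh\ge\varepsilon M$. Hence the system has value at least $2\varepsilon M/B$.

The system has length $O(M)$. Lemma 3 therefore gives a graph $G$ and an integer $K=O(M)$ such that $\gamma(G)=\eta(G)\le K$ in case (i), while

$$\gamma(G)=\eta(G)\ge K+2\varepsilon M/B\ge(1+\delta)K$$

in case (ii). This proves the approximation statement with $p=K$, and the exact hardness statement with $p=K+1$. Membership in $\Pi_2^P$ was noted after Lemma 1. $\square$

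The degree bound is best possible: in a graph of maximum degree two, $\eta$ is the number of odd cycles. Theorem 3 also limits the form of any characterization. Unless NP = coNP, neither membership nor non-membership in $\Omega^p$ has certificates that can be checked in polynomial time uniformly in $p$. The theorem applies equally to evaluating the bound $\eta(G)+2$ of Folkman [1970] on the chromatic number.

We turn to treewidth. Doubly exponential lower bounds were proved for quantified satisfiability by Lampis and Mitsou [2017]. As in that work, we let logarithmically many variables address a clause.

**Theorem 4:** The number $\eta(G)$ can be computed in time $2^{2^{O(t)}}n^{O(1)}$ for graphs of treewidth $t$. Unless ETH fails, neither $\eta(G)$ nor $\gamma(G)$ can be computed in time $2^{2^{o(t)}}n^{O(1)}$, even for graphs of maximum degree three and pathwidth at most $t$.

**Proof:** For the algorithm, find a rooted tree decomposition of width $O(t)$, with $O(n)$ bags and at most two children per bag (Korhonen [2021]). For a bag $X$, let $Y$ consist of the nodes outside $X$ that occur in bags below $X$. The *profile* of a set $U\subseteq X\cup Y$ consists of $U\cap X$ and the numbers

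$$\alpha\big((U\cap Y)\cup I\big)-\alpha(U\cap Y),\qquad I\subseteq U\cap X.$$

These numbers lie between $0$ and $|X|$, so there are $2^{2^{O(t)}}$ profiles. The profile of a given set can be computed in time $2^{O(t)}n^{O(1)}$ by the usual dynamic program for stable sets.

Let $W$ be disjoint from $X\cup Y$. No edge joins $W$ to $Y$. Writing $N(J)$ for the set of neighbors of $J$, we have

$$\alpha(U\cup W)=\max\Big\{|J|+\alpha\big((U\cap Y)\cup((U\cap X)\setminus N(J))\big): J\subseteq W\text{ stable}\Big\}.$$

Thus $d(U\cup W)-d(U\cap Y)$ depends on $U$ only through its profile. Among sets with the same profile, it suffices to keep one that maximizes $d(U\cap Y)$.

Proceed upward through the decomposition. At $X$, form all unions of a subset of $X$ with one kept set from each child, and keep one best set for each profile. Replacing a set by a kept one in each child subtree in turn never decreases the defect of any completion. Hence a set of maximum defect survives at the root. Lemma 1 proves the upper bound.

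For the lower bound, let $\Psi(x)$ be a formula with $M$ clauses, each padded to three literals. List its $3M$ literal occurrences in order of their variables. Consider a computation that carries an address of $O(\log M)$ bits and a counter, initially zero, along this list. At each occurrence it increases the counter if the literal is false and belongs to the addressed clause. It accepts if the counter ends at three. Some address is accepted exactly when $x$ falsifies $\Psi$.

Each step is a circuit with $O(\log M)$ gates of bounded fan-in and fan-out. It passes the address, the counter and, if still needed, the current variable to the next step. Describe the gates, the initial counter and the acceptance condition by clauses of bounded length. Every variable then occurs boundedly often.

Give each of these clauses its own reference variable, and turn the clause into a constraint as in Theorem 3. Add a switch for each $x_i$, also with its own reference, at the step where $x_i$ is first read. Join all references in a path, in the order of the steps, by constraints $(r,\bar r')$. Such a constraint requires $r=r'$. Bags containing the variables of two consecutive steps, together with their switches, show that the system has pathwidth $O(\log M)$.

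If $\Psi$ is unsatisfiable, the value is at most zero. Indeed, set all references to zero, apply Lemma 4(i), and address a clause falsified by the resulting $x$.

If $x^*$ satisfies $\Psi$, use the sets $u_{x_i^*}$. Every switch then has nonnegative cost. Total cost zero would require equal references, outputs equal to $x^*$, and an accepting computation. This is impossible, so the value is positive.

Lemma 3 gives a graph of size $M^{O(1)}$, maximum degree three and pathwidth $O(\log M)$, for which $\gamma=\eta>K$ exactly when $\Psi$ is satisfiable. An algorithm with the stated running time would contradict Theorem 2. $\square$

## 4. The Dependence on $p$

In the preceding reductions, $p$ is at least as large as the number of clauses. We now encode $M$ clauses with $p=O(\sqrt M)$. Here we do not restrict the degrees.

A *covering instance* consists of a set $R$ of rows, a set $C$ of columns, a set $D\subseteq R\times C$ of *demands*, and a list of *menus*. Menu $i$ has a row set $R_i$ and a nonempty list of column sets $C_{i1},C_{i2},\dots$. A *solution* chooses one rectangle $R_i\times C_{ij}$ from each menu so that the chosen rectangles cover $D$.

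**Lemma 5:** From a covering instance one can construct in polynomial time a graph $G$ such that $\gamma(G)=\eta(G)\le|R|+|C|$, with equality exactly when the instance has a solution. The number of nodes is linear in $|R|+|C|$ and the total number of rectangles.

**Proof:** Put $p=|R|+|C|$. Start with the complete graph on $R\cup C\cup\{s,s'\}$, whose nodes we call *hubs*. Delete the edge $rc$ for every demand $(r,c)$.

For menu $i$, add a star with center $z_i$ and one leaf $m_{ij}$ for each rectangle. Join $z_i$ to the rows in $R_i$, and join $m_{ij}$ to the columns in $C_{ij}$. By Lemma 2, applied with $Q$ the whole node set, it suffices to prove the assertion about $\eta$ for this graph.

Take a set $U$ of maximum defect. We may assume that it contains $s$ or $s'$, since otherwise adding both does not decrease the defect. Let $P$ be the part of $U$ in the stars. It induces a forest and has no neighbor in $\{s,s'\}$. Thus

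$$\alpha(U)\ge1+\alpha(P)\ge1+|P|/2,$$

and so $d(U)\le p$. Equality holds if and only if $U$ contains every hub, $\alpha(P)=|P|/2$, and $\alpha(U)=1+|P|/2$.

The second condition says that $P$ meets each star in the empty set or in a single edge $z_im_{ij}$. Assume the first two conditions. A stable set contains at most two hubs, and two hubs form a stable set only when they are the row and column of a demand $(r,c)$. The third condition therefore says that, for each demand, some edge of $G[P]$ has both ends adjacent to $\{r,c\}$. For the edge $z_im_{ij}$, this means that $(r,c)\in R_i\times C_{ij}$.

Hence defect $p$ is attainable exactly when at most one rectangle can be chosen from each menu so as to cover $D$. Such a choice extends to a solution. $\square$

It remains to place the clauses in a small array so that no rectangle covers a clause by accident. Call two distinct clauses *neighbors* if they share a variable. The greedy argument below is of the kind used for harmonious colorings of graphs of bounded degree.

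**Lemma 6:** Suppose that each of $M$ clauses has at most six neighbors, and let $q=100\lceil\sqrt M\rceil$. One can assign, in polynomial time, distinct cells $(r_F,c_F)$ of a $q\times q$ array to the clauses $F$ so that no clause occupies $(r_F,c_{F'})$ when $F$ and $F'$ are neighbors.

**Proof:** Put $\lambda=\lceil\sqrt M\rceil$. Place the clauses one at a time, with at most $\lambda$ in any row or column. Call $(r_F,c_{F'})$ *reserved* once the neighbors $F,F'$ have both been placed.

When placing a new clause, exclude the full rows, of which there are at most $M/\lambda\le\lambda$. For each placed neighbor $F'$, also exclude the rows $r$ for which $(r,c_{F'})$ is occupied. Altogether at most $7\lambda$ rows are excluded. Exclude at most $7\lambda$ columns symmetrically.

At least $(93\lambda)^2$ cells remain, and at most $7M$ cells are occupied or reserved. Choose any other remaining cell. It shares no row or column with a placed neighbor, because those rows and columns were excluded. The newly reserved cells are therefore different from the chosen cell, and they are unoccupied by construction. $\square$

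**Theorem 5:** Unless ETH fails, no algorithm decides whether $G\in\Omega^p$ in time $2^{o(p^2)}n^{O(1)}$. This remains true for instances with $n=O(p^2)$, and also for the problem of deciding $\gamma(G)<p$.

**Proof:** Take a formula with $M$ clauses of length at most three, in which each variable occurs in at most three clauses. Place the clauses by Lemma 6, and let their cells be the demands.

Give each variable $x$ a menu. Its row set consists of the rows of all clauses containing $x$. For $b=0,1$, its $b$th column set consists of the columns of the clauses satisfied by $x=b$.

A cell in the $b$th rectangle has the form $(r_F,c_{F'})$, where both clauses contain $x$ and $x=b$ satisfies $F'$. By Lemma 6, this cell is a demand only when $F=F'$. Thus the rectangle covers exactly the clauses satisfied by $x=b$. The covering instance therefore has a solution exactly when the formula is satisfiable.

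Lemma 5 gives a graph with $O(M)$ nodes and the threshold $p=2q=O(\sqrt M)$. Now apply Theorem 2. $\square$

Lemma 5 also rules out efficient preprocessing. Given a set cover instance with universe $C$ and budget $k\le|C|$, take one row, make every cell a demand, and use $k$ menus, each listing all the given sets. Then $p=|C|+1$. Set cover has no compression of size polynomial in $|C|$ unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ (Dom, Lokshtanov and Saurabh [2014]). Under the same assumption, recognition of $\Omega^p$ has no compression of size polynomial in $p$.

## 5. The Round-Down Property

The distinction between $\gamma$ and $\eta$ has not mattered so far, but it does when $p$ is fixed. The coNP-hardness of deciding $\gamma(G)\le1$ in general graphs follows from Ding, Feng and Zang [2008] by adding a disjoint triangle. We show that it persists when the first obstruction of Tipnis and Trotter is absent altogether. As in that reduction, the hardness comes from nodes that would be left isolated.

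**Theorem 6:** It is coNP-complete to decide whether the edge-node incidence matrix of a graph has the integer round-down property. This holds even for graphs that have no two disjoint odd cycles and become bipartite after deleting two nodes.

**Proof:** By the proof of Lemma 1, failure of the property is witnessed by an admissible set $U$ and its associated $(0,1)$-vector $w$. For this $w$, the difference $\bar\alpha_w(G)-\alpha_w(G)$ equals the excess of the minimum node-cover of $G[U]$ over its linear programming bound. Whether this excess is at least one can be tested in polynomial time (Lokshtanov et al. [2014]). Thus the problem is in coNP.

Take a 3-CNF formula with $M$ clauses in which every variable occurs with both signs. Introduce nodes $c_0,\dots,c_M$. For each literal occurrence in clause $j$, add a node adjacent to $c_{j-1}$ and $c_j$. Put $a=c_0$, and add a node $b$ adjacent to $c_M$. Add two adjacent nodes $s,s'$, and join both to $a$ and $b$.

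Let $n_0$ be the number of nodes so far. For each pair of complementary occurrences, add $n_0$ *guards*, each adjacent to just those two occurrences. Call the resulting graph $G$.

The graph $G-\{s,s'\}$ is bipartite. Every cycle through $s$ or $s'$ contains at least three of $a,b,s,s'$. Hence any two odd cycles meet.

Suppose that the formula is satisfiable. Let $U$ consist of $b,s,s'$, all the $c_j$, and one true occurrence from each clause. Then $G[U]$ is an even subdivision of $K_4$, so $d(U)=2$. Every unchosen occurrence has a guard as a neighbor, and every guard has an unchosen neighbor. Thus $U$ is admissible, and $\gamma(G)\ge2$.

Conversely, let $U$ be admissible with $d(U)\ge2$, and let it contain $g$ guards. The guards form a stable set, so $d(U)\le n_0-g$. If $U$ contained two complementary occurrences, admissibility would force all their guards into $U$, giving $d(U)\le0$. Thus the occurrences in $U$ are consistent, and each guard has degree at most one in $G[U]$.

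If some clause had no occurrence in $U$, then $G[U]-\{s,s'\}$ would contain no path from $a$ to $b$. The graph $G[U]-s$ would then be bipartite, giving $d(U)\le1$. Hence $U$ selects consistent literals from all clauses, and the formula is satisfiable. $\square$

The corresponding covering problem behaves differently. In $\min\{1\cdot x:Ax\ge w,\ x\ge0,\ x\text{ integral}\}$, setting $w_e=0$ removes the edge $e$. The integer round-up property of $A$ is therefore inherited by subgraphs. By Tipnis and Trotter [1988], it is equivalent to $G\in\Omega^2$, and so it can be recognized in polynomial time. For the same class of matrices, then, the round-up property is easy to recognize and the round-down property is coNP-complete.

Finally, we note what is not settled here. The degree bound in Theorem 3 and the doubly exponential form of Theorem 4 are best possible. We do not have an algorithm matching Theorem 5, and the true dependence on $p$ may be greater than $2^{\Theta(p^2)}$. We also do not know whether Theorem 3 holds for planar graphs.
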